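# Allied infinite families of sets and the critical exponent of the linear estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penot proved that, for an amiable subdifferential, finitely many allied closed sets satisfy a linear estimate for the distance to their intersection. We extend this theorem to arbitrary families of closed sets in a reflexive space whose dual has Rademacher type $q\in(1,2]$. Alliedness measured in $\ell_q$ then yields, with the same constant, an estimate by the $\ell_p$-norm of the distances, where $1/p+1/q=1$. No convexity, compactness or regularity of the sets is required. Reflexivity alone does not suffice. For Fréchet normals and $1\le p<\infty$, the implication is valid for all families in an infinite dimensional Hilbert space if and only if $p\ge2$. In $L^\nu[0,1]$, $1<\nu<\infty$, it is valid if and only if $p\ge\max(2,\nu)$.

**Key words:** Alliedness, amiable subdifferential, infinite intersection, linear estimate, normal cone, Rademacher type

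## 1 Subdifferentials and linear estimates

Throughout, $X$ is a real Banach space and $B(x,r)$ is a closed ball. Unless otherwise stated, products carry the sum norm. As in [14], we fix a subdifferential $\partial$ and put $N(C,x):=\mathbb R_+\partial d_C(x)$ for $x\in C$, where $d_C=d(\cdot,C)$. We assume the following on finite products of copies of $X$ and $\mathbb R$.

- On convex functions, $\partial$ is the subdifferential of convex analysis.
- One has $0\in N(C,x)$ and $N(C\times D,(x,y))\subset N(C,x)\times N(D,y)$.
- $\partial$ is **amiable**: if a convex 1-Lipschitzian function $\varphi$ attains its minimum over a closed set $C$ at $x$, then for each $\varepsilon>0$ there are $y\in C\cap B(x,\varepsilon)$, $z\in B(x,\varepsilon)$, $y^*\in N(C,y)$ and $z^*\in\partial\varphi(z)$ with $\|y^*+z^*\|\le\varepsilon$.

The first two properties follow from axioms (S3)–(S5) of [14]. All three hold for the Fréchet subdifferential when $X$ is an Asplund space, in particular a reflexive one [6]. In that case $N$ is the Fréchet normal cone.

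Let $(S_i)_{i\in I}$ be a family of nonempty closed subsets of $X$, the index set being arbitrary. We write
$$S:=\bigcap_{i\in I}S_i,\qquad d_i:=d(\cdot,S_i),\qquad f_p:=\Big(\sum_{i\in I}d_i^{\,p}\Big)^{1/p}\quad(1\le p<\infty).$$
The functions $f_p$ are lower semicontinuous and may take the value $\infty$. We are concerned with the following property at a point $x_0\in S$:

$(LE_p)$ for some $c>0$ one has $d(x,S)\le cf_p(x)$ for all $x$ near $x_0$.

Theorem 3.7 of [14] states that alliedness implies $(LE_1)$ when $I$ is finite. The finite case has since been studied in depth. Ngai and Théra [13] related it to the Asplund property. Kruger [9] identified Fréchet alliedness with the uniform validity of the estimate under small translations. Drusvyatskiy, Ioffe and Lewis [4] and Kruger, Luke and Thao [11] showed that only normals aligned with the gaps between the sets need be tested.

For infinite families, the results known to us involve convexity [12], [18], uniform subsmoothness [20], or a notion of regularity which bears on finite subfamilies [10]. The related strong fuzzy rules for suprema and infinite sums rest on a robust infimum [15] or on uniform lower semicontinuity [7]. These assumptions link the whole family to its finite parts. We make no assumption of this kind, and we use only one normal for each set.

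## 2 Allied families

For finite $I$, the norm used to measure a family of normals affects only the constants. For infinite $I$ it becomes part of the definition.

**Definition 2.1.** *Let $1<q\le\infty$ and $a\ge1$. The family $(S_i)$ is said to be* **$q$-allied** *on $V\subset X$ with rate $a$ if, for every finite $F\subset I$ and all $x_i\in S_i\cap V$, $x_i^*\in N(S_i,x_i)$, $i\in F$, one has*
$$\big\|(\|x_i^*\|)_{i\in F}\big\|_q\le a\Big\|\sum_{i\in F}x_i^*\Big\|.$$

By homogeneity, a finite family is allied at $x_0$ in the sense of [14] exactly when it is $\infty$-allied on some ball centered at $x_0$.

From now on $p$ and $q$ are conjugate exponents. Recall that $X^*$ has *type* $q\in(1,2]$ with constant $T$ if
$$\mathbb E\Big\|\sum\epsilon_iy_i^*\Big\|\le T\Big(\sum\|y_i^*\|^q\Big)^{1/q}$$
for all finite families in $X^*$, the $\epsilon_i$ being independent random signs. We shall use the following assumption:

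$(T_p)$ $1<p<\infty$, and either $I$ is finite, or $X$ is reflexive and $X^*$ has type $q$.

The second alternative holds in Hilbert spaces for $p\ge2$. It holds in $L^\nu$, $1<\nu<\infty$, for $p\ge\max(2,\nu)$; see [1].

**Theorem 2.2.** *Suppose $(T_p)$ holds and $(S_i)$ is $q$-allied on $B(x,r)$ with rate $a$.*

*(a) If $af_p(x)<r$, then $d(x,S)\le af_p(x)$.*

*(b) If the family is also $\infty$-allied on $B(x,r)$ with rate $a_0$, and $a_0f_1(x)<r$, then $d(x,S)\le a_0f_1(x)$.*

*If the alliedness assumptions hold on a ball $B(x_0,r)$ with $x_0\in S$, the corresponding estimates hold for every $x\in B(x_0,r/2)$.*

A family of $k$ sets which is $\infty$-allied with rate $a_0$ is $q$-allied with rate $k^{1/q}a_0$. Thus (b) contains the assertion of [14, Theorem 3.7] about alliedness, with the constant of [14, Proposition 3.9]. We do not consider the variant called metric alliedness there.

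The restriction on the exponent cannot be relaxed in the classical spaces.

**Theorem 2.3.** *Let $1\le p<\infty$ and let $N$ be the Fréchet normal cone. Consider the assertion: every family of closed subsets of $X$ which is $q$-allied on a ball centered at a common point $x_0$ satisfies $(LE_p)$ at $x_0$.*

*(a) If $X$ is an infinite dimensional Hilbert space, the assertion holds if and only if $p\ge2$.*

*(b) If $X=L^\nu[0,1]$ with $1<\nu<\infty$, it holds if and only if $p\ge\max(2,\nu)$.*

*When it fails, it fails for a countable family.*

In particular, Penot's theorem with its original hypothesis $q=\infty$ is false for sequences of sets in $\ell_2$. We do not claim that type $q$ is necessary in every Banach space. Theorem 2.2 is proved in Section 3 and Theorem 2.3 in Section 4.

The next example shows why one cannot simply pass to the limit in the finite theorem.

**Example.** In the Hilbert space $\mathbb R\times\ell_2$, take
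$$S_0:=\{(t,y):t+\|y\|\ge1\},\qquad S_n:=\{(t,y):y_n=0\}\quad(n\ge1).$$
The nonzero Fréchet normals to $S_0$ have the form $-\lambda(1,u)$ with $\lambda>0$ and $\|u\|=1$. Hence the family is 2-allied on the whole space with rate 3. The distance from $0$ to $S_0\cap\dots\cap S_n$ is $1/\sqrt2$ for every $n$, whereas $d(0,S)=1$.

The constant in Theorem 2.2 (a) is exact once translations are allowed. For finite families this is due to Kruger [9], whose argument for the converse we follow.

**Corollary 2.4.** *Let $X$ be reflexive, let $X^*$ have type $q\in(1,2]$, and let $N$ be the Fréchet normal cone. For $x_0\in S$ and $a\ge1$, the following are equivalent.*

*(i) The family is $q$-allied with rate $a$ on some ball centered at $x_0$.*

*(ii) There is $s>0$ such that*
$$d\Big(x_0,\bigcap_i(S_i+b_i)\Big)\le a\big\|(d(x_0,S_i+b_i))_{i\in I}\big\|_p$$
*whenever $\sup_i\|b_i\|\le s$ and the right-hand side is at most $s$.*

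*Proof.* If (i) holds on $B(x_0,r)$, take $s<r/2$ and apply Theorem 2.2 (a) to the translated family on $B(x_0,r/2)$.

Conversely, let $F$ be finite, $x_i\in S_i\cap B(x_0,s/2)$, $x_i^*\in N(S_i,x_i)$, and $h_i\in X$ with $\sum_F\|h_i\|^p\le1$. Put $b_i:=x_0-x_i+th_i$ for $i\in F$ and $b_i:=0$ otherwise. For small $t>0$, (ii) provides $y_t$ with
$$\|y_t\|\le at+t^2,\qquad x_i+y_t-th_i\in S_i\quad(i\in F).$$
Hence $\langle x_i^*,y_t-th_i\rangle\le o(t)$. Summing, dividing by $t$ and letting $t\to0$, we get $-\sum\langle x_i^*,h_i\rangle\le a\|\sum x_i^*\|$. The supremum over $(h_i)$ gives (i). □

## 3 Adapted systems of normals

Theorem 2.2 will be deduced from two sharper statements, Propositions 3.5 and 3.6. They involve only the following systems of normals.

**Definition 3.1.** *Let $v\in X$, $w\in\ell_q(I)$ and $\varepsilon>0$. A finite system $x_i\in S_i$, $x_i^*\in N(S_i,x_i)$, $i\in F$, is* **$(v,w,\varepsilon)$-adapted** *if*
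$$\|x_i-v\|\le d_i(v)+\varepsilon,\qquad\langle x_i^*,v-x_i\rangle\ge\|x_i^*\|d_i(v)-\varepsilon\qquad(i\in F),\tag{1}$$
$$\big\|(\|x_i^*\|-w_i)_{i\in I}\big\|_q\le\varepsilon,\tag{2}$$
*where $x_i^*:=0$ for $i\notin F$.*

We need three lemmas. The first one combines amiability with Ekeland's principle [5] in the usual way.

**Lemma 3.2.** *Let $E$ be a finite product of copies of $X$ and $\mathbb R$. Let $Z\subset E$ be closed, let $U\subset E$, and let $\Phi$ be convex and Lipschitzian on bounded sets. Let $(z_n)$ be a bounded sequence in $Z$ such that $B(z_n,\alpha)\subset U$ for a fixed $\alpha>0$ and $\Phi(z_n)\to\inf_{Z\cap U}\Phi$. Then there are $y_n\in Z$, $y_n'\in E$, $y_n^*\in N(Z,y_n)$ and $\varphi_n^*\in\partial\Phi(y_n')$ such that $\|y_n-z_n\|$, $\|y_n'-z_n\|$ and $\|y_n^*+\varphi_n^*\|$ tend to $0$.*

*Proof.* Ekeland's principle on $Z\cap B(z_n,\alpha)$ gives numbers $\varepsilon_n\to0$ and points $w_n\in Z\cap B(z_n,\varepsilon_n)$ which minimize $\Psi:=\Phi+\varepsilon_n\|\cdot-w_n\|$ on that set. For large $n$, the point $w_n$ therefore minimizes $\Psi$ on $Z\cap B(w_n,2\beta)$, with $\beta:=\alpha/4$.

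Let $\widetilde\Psi$ be a convex $L$-Lipschitzian function equal to $\Psi$ on $B(w_n,2\beta)$. Then $\widetilde\Psi+2L\,d(\cdot,B(w_n,\beta))$ attains its minimum over $Z$ at $w_n$, and it equals $\Psi$ near $w_n$. Apply amiability to this function divided by $3L$, with a sufficiently small tolerance. The convex sum rule then gives the conclusion. □

The second lemma is a mean value inequality of the kind introduced by Zagrodny [19].

**Lemma 3.3.** *Let $C\subset X$ be closed, let $d_C(v)<\rho$, and set*
$$K:=\{x^*\in N(C,y):\ y\in C\cap B(v,3\rho),\ \|x^*\|\le1\}.$$
*Then $d_C(v+h)\le d_C(v)+\sup_{x^*\in K}\langle x^*,h\rangle$ whenever $\|h\|\le\rho$.*

*Proof.* Suppose $\sup\langle K,h\rangle<\kappa<d_C(v+h)-d_C(v)$. Since $0\in K$, we have $0<\kappa<\rho$. Consider $\Phi(y,t):=\|v+th-y\|-\kappa t$ on $Z:=C\times[0,1]$. Then
$$\inf_Z\Phi\le d_C(v)<\inf_{y\in C}\Phi(y,1).$$
Minimizing sequences are bounded. Lemma 3.2 yields a minimizing sequence $(y_n,t_n)$, normals $(y_n^*,t_n^*)$ to $Z$ at these points, and $u_n^*\in B_{X^*}$ with
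$$\|y_n^*-u_n^*\|\to0,\qquad\langle u_n^*,h\rangle-\kappa+t_n^*\to0.$$
For large $n$ we have $t_n<1$, hence $t_n^*\le0$. We also have $\|y_n-v\|\le\|h\|+\kappa+\Phi(y_n,t_n)<3\rho$. Thus $y_n^*/\max(1,\|y_n^*\|)\in K$, and $\sup\langle K,h\rangle\ge\kappa$. This is a contradiction. □

The third lemma is the random selection argument of Cassels [3] and Maurey [16]. For its use in spaces with type, see [17], [2] and [8].

**Lemma 3.4.** *Suppose $X^*$ has type $q$ with constant $T$. Let $K_i\subset B_{X^*}$, $y_i^*\in\operatorname{co}K_i$ and $\mu_i\ge0$ for $i$ in a finite set. Then there are $k_i^*\in K_i$ with $\|\sum\mu_i(y_i^*-k_i^*)\|\le2T\|\mu\|_q$.*

*Proof.* Take independent, finitely valued random elements $\xi_i,\xi_i'$ of $K_i$ with the same law and mean $y_i^*$. By Jensen's inequality and symmetry,
$$\mathbb E\Big\|\sum\mu_i(\xi_i-y_i^*)\Big\|\le\mathbb E\Big\|\sum\epsilon_i\mu_i(\xi_i-\xi_i')\Big\|\le2T\|\mu\|_q.\qquad\square$$

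In the next proof, all but finitely many distances are replaced by a convex majorant which is exact at the point considered. The multiplier of this majorant is small. Lemma 3.4 can therefore undo the convexification at a small cost.

**Proposition 3.5.** *Suppose $(T_p)$ holds. Let $\theta:\mathbb R_+\to\mathbb R_+$ be convex and of class $C^1$. Assume $\theta(t)\le\kappa t^p$ for all $t$, with equality on $[0,\gamma]$, where $\kappa,\gamma>0$. Put $\Theta:=\sum_i\theta\circ d_i$. Suppose $c>0$, $\Theta(v)<\infty$ and*
$$\Theta(v)\le\Theta(x)+c\|x-v\|\qquad\text{for all }x\in X.$$
*Then $w:=(\theta'(d_i(v)))_{i\in I}$ belongs to $\ell_q(I)$. Moreover, for every $\varepsilon>0$ there is a $(v,w,\varepsilon)$-adapted system with $\|\sum x_i^*\|\le c+\varepsilon$.*

*Proof.* The function $\theta$ is nondecreasing, so only finitely many $d_i(v)$ exceed $\gamma$. Hence $(d_i(v))\in\ell_p(I)$ and $w\in\ell_q(I)$.

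Let $T$ be the type constant, with $T:=0$ if $I$ is finite. Choose $0<\rho\le\min(\gamma,\varepsilon/4)$ so small that $\lambda:=\kappa p\rho^{p-1}$ satisfies
$$\lambda\le1,\qquad(2T+2)\lambda<\varepsilon.$$
Choose a finite set $J\subset I$ such that $b:=\|(d_i(v))_{i\notin J}\|_p<\rho$. If $I$ is finite, take $J=I$.

For $i\notin J$, let $K_i$ be the set given by Lemma 3.3 for $C=S_i$, and let $\sigma_i\ge0$ be its support function. Set
$$G(h):=\big\|(d_i(v)+\sigma_i(h))_{i\notin J}\big\|_p,\qquad\sigma(h):=\big\|(\sigma_i(h))_{i\notin J}\big\|_p.$$
The function $G$ is convex and lower semicontinuous, with $G(0)=b$ and $G(h+k)\le G(h)+\sigma(k)$. The function $\sigma$ is the support function of the convex set
$$W:=\Big\{\sum_{i\in F}\mu_iy_i^*:\ F\subset I\setminus J\text{ finite},\ \mu_i\ge0,\ \|\mu\|_q\le1,\ y_i^*\in\operatorname{co}K_i\Big\}.$$
By Lemma 3.3,
$$\sum_{i\notin J}\theta(d_i(v+h))\le\kappa G(h)^p\qquad(\|h\|\le\rho),\tag{3}$$
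with equality at $h=0$.

On $Z:=\operatorname{epi}G\times\prod_{i\in J}S_i$, consider the convex function
$$\Phi(h,t,(y_i)):=\sum_{i\in J}\theta(\|v+h-y_i\|)+\kappa|t|^p+c\|h\|.$$
At points of $Z$ with $\|h\|\le\rho$, relation (3) gives $\Phi\ge\Theta(v+h)+c\|h\|\ge\Theta(v)$. This lower bound is approached along points $(0,b,(y_{i,n}))$ with $\|v-y_{i,n}\|\to d_i(v)$.

Lemma 3.2 now provides, for $i\in J$, points $x_{i,n}\in S_i$ and normals $x_{i,n}^*\in N(S_i,x_{i,n})$. It also provides normals $(h_n^*,-\lambda_n)$ to $\operatorname{epi}G$, and subgradients $u_{i,n}^*$ of $\theta(\|\cdot\|)$ at points $a_{i,n}$. These satisfy
$$\|x_{i,n}-y_{i,n}\|\to0,\qquad\|a_{i,n}-(v-y_{i,n})\|\to0,\qquad\|x_{i,n}^*-u_{i,n}^*\|\to0,$$
$$\lambda_n\to\kappa pb^{p-1}<\lambda,\qquad\limsup_n\Big\|\sum_{i\in J}x_{i,n}^*+h_n^*\Big\|\le c.\tag{4}$$
We have $\|u_{i,n}^*\|=\theta'(\|a_{i,n}\|)$ and $\langle u_{i,n}^*,a_{i,n}\rangle=\|u_{i,n}^*\|\|a_{i,n}\|$. Therefore $\|x_{i,n}^*\|\to w_i$, and (1) holds for $i\in J$ when $n$ is large.

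If $\sigma(k)<\infty$, then $(k,\sigma(k))$ is a recession direction of $\operatorname{epi}G$. For large $n$ it follows that $\langle h_n^*,k\rangle\le\lambda\sigma(k)$ for every $k\in X$. Thus $h_n^*/\lambda$ lies in the weak* closure of $W$. If $I$ is finite, this means $h_n^*=0$, and the proof is complete.

If $I$ is infinite, reflexivity shows that $h_n^*/\lambda$ lies in the norm closure of $W$. By Lemma 3.4 there are a finite set $F\subset I\setminus J$, points $x_i\in S_i\cap B(v,3\rho)$ and normals $x_i^*\in N(S_i,x_i)$ such that
$$\big\|(\|x_i^*\|)_{i\in F}\big\|_q\le\lambda,\qquad\Big\|h_n^*-\sum_{i\in F}x_i^*\Big\|\le(2T+1)\lambda.\tag{5}$$
They satisfy (1), since $\|x_i^*\|\le1$, $d_i(v)<\rho$ and $4\rho\le\varepsilon$. Moreover $\|(w_i)_{i\notin J}\|_q=\kappa pb^{p-1}<\lambda$.

Join these normals to those indexed by $J$. The left-hand side of (2) is then at most $2\lambda+o(1)$. By (4) and (5), the norm of the sum of all the normals is at most $c+(2T+1)\lambda+o(1)$. Any large $n$ gives the required system. □

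When $0<f_p(v)<\infty$, put $w(v):=((d_i(v)/f_p(v))^{p-1})_{i\in I}$. This is a unit vector of $\ell_q(I)$. Set
$$m(v):=\lim_{\varepsilon\downarrow0}\ \inf\Big\{\Big\|\sum x_i^*\Big\|:\ (x_i,x_i^*)\text{ is }(v,w(v),\varepsilon)\text{-adapted}\Big\}.$$
The following criterion is an analogue, for arbitrary families, of the restricted conditions of [4] and [11]. We claim no novelty for it when $I$ is finite.

**Proposition 3.6.** *Suppose $(T_p)$ holds, $a>0$ and $af_p(x)<r$. Assume $m(v)\ge1/a$ for every $v\notin S$ with $\|v-x\|+af_p(v)<r$. Then $d(x,S)\le af_p(x)$.*

*Proof.* Take $a'>a$ with $a'f_p(x)<r$. Ekeland's principle gives a minimizer $v$ of $f_p+\|\cdot-v\|/a'$ such that
$$\|v-x\|+a'f_p(v)\le a'f_p(x).$$
Suppose $v\notin S$, and put $\theta(t):=t^p/(pf_p(v)^{p-1})$. Since $\theta$ is convex and $\theta'(f_p(v))=1$, for every $y$ we have
$$\Theta(y)-\Theta(v)\ge f_p(y)-f_p(v)\ge-\|y-v\|/a'.$$
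Proposition 3.5 yields $m(v)\le1/a'$, contrary to the assumption. Hence $v\in S$ and $d(x,S)\le a'f_p(x)$. Let $a'\downarrow a$. □

*Proof of Theorem 2.2.* (a) Let $v\notin S$ satisfy $\|v-x\|+af_p(v)<r$. As $a\ge1$, for small $\varepsilon$ the points of any $(v,w(v),\varepsilon)$-adapted system lie in $B(x,r)$. Alliedness and (2) give $\|\sum x_i^*\|\ge(1-\varepsilon)/a$. Thus Proposition 3.6 applies.

(b) Take $a'>a_0$ and $\gamma>0$ such that $a'f_1(x)+\gamma a^q<r$. Define $\theta$ by
$$\theta(0)=0,\qquad\theta'(t)=\min(t/\gamma,1)^{p-1}.$$
This function is admissible in Proposition 3.5, and $t-\gamma\le\theta(t)\le t$. Ekeland's principle gives a minimizer $v$ of $\Theta+\|\cdot-v\|/a'$ with $\|v-x\|+a'\Theta(v)\le a'f_1(x)$.

Since $d_i(v)\le\Theta(v)+\gamma$, the systems supplied by Proposition 3.5 have their points in $B(x,r)$ for small $\varepsilon$. Applying both alliedness assumptions and letting $\varepsilon\to0$, we obtain
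$$\sup_iw_i\le a_0/a'<1,\qquad\|w\|_q\le a.$$
The first inequality shows that $d_i(v)=\gamma w_i^{1/(p-1)}$ for all $i$. The second then gives $f_p(v)\le\gamma a^{q-1}$. Part (a), applied on $B(v,r-a'f_1(x))$, yields $d(v,S)\le\gamma a^q$. Hence
$$d(x,S)\le a'f_1(x)+\gamma a^q.$$
Let $\gamma\downarrow0$ and then $a'\downarrow a_0$.

For the last assertion, let $x\in B(x_0,r/2)$. If the right-hand side of the estimate is at least $\|x-x_0\|$, there is nothing to prove. Otherwise it is less than $r/2$, and (a) or (b) applies on $B(x,r/2)$. □

## 4 Allied families without a linear estimate

In this section normals are Fréchet normals, and $\nu'$ is the exponent conjugate to $\nu$.

**Proposition 4.1.** *Let $1<\nu<\infty$. Let $g:\mathbb R\to\mathbb R$ be of class $C^1$, with $g(0)=0$ and $g>0$ elsewhere. There are a space $X_\nu$, a unit vector $\bar z\in X_\nu$, and a countable family of closed subsets of $X_\nu$ containing $0$, with the following properties.*

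*(i) $X_\nu$ is isometric to a complemented subspace of $L^\nu([0,1];\ell_2)$, and $X_2$ is a separable Hilbert space.*

*(ii) For every $q\in(\nu',\infty]$, the family is $q$-allied on the whole space.*

*(iii) For all $\alpha\in\mathbb R$ and $1\le p<\infty$, one has $d(\alpha\bar z,S)\ge|\alpha|$ and $f_p(\alpha\bar z)\le g(\alpha)$.*

With $g(\alpha)=e^{-1/\alpha^2}$, this rules out Hölder estimates as well. The construction starts from a chain of cones which admits tangent solutions for every choice of base points, but has no actual solution with $\delta>0$. The cones are then imposed pointwise in a Lebesgue space and divided into many pieces.

For $j\ge1$, let
$$P_j:=\{s\in\ell_2:\ \|s\|=1,\ s_k\ge0\text{ for all }k,\ s_k=0\text{ for }k<j\}.$$
These closed sets decrease and have empty intersection. Define integers $L_j$ and numbers $\tau_j$ by
$$L_1:=1,\qquad\tau_j:=4^{-jL_j},\qquad L_{j+1}:=2L_j/\tau_j.$$
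Let $H_j$ be the $L_j$-th Hilbert tensor power of $\mathbb R\oplus\ell_2$, and put
$$\Gamma_j(s):=\big(2^{-1/2}(1,s)\big)^{\otimes L_j}.$$
On the unit sphere, $\Gamma_j$ has norm 1 and is $L_j$-Lipschitzian. For unit vectors $s,s'$,
$$\langle\Gamma_j(s),\Gamma_j(-s')\rangle=\Big(\frac{1-\langle s,s'\rangle}{2}\Big)^{L_j}=\Big(\frac{\|s-s'\|}{2}\Big)^{2L_j}.\tag{6}$$

In the Hilbert sum $E_j:=\mathbb R\oplus H_j\oplus H_{j+1}$, let $T_j$ be the cone of all $(\delta,x,x')$ such that, for some $s\in P_j$,
$$\|x\|\le2\delta,\qquad\langle x,\Gamma_j(-s)\rangle\le\tau_j\delta,\qquad x'=\delta\Gamma_{j+1}(s).\tag{7}$$
We call $s$ a *label* of the point. If $\delta>0$, the label is a fixed continuous linear function of $x'/\delta$. If $\delta=0$, the point is the origin and every $s\in P_j$ is a label. It follows that $T_j$ is closed.

**Lemma 4.2.** *If $\delta>0$, there is no sequence $x_j\in H_j$ such that $d((\delta,x_j,x_{j+1}),T_j)=o(\tau_{j+1})$.*

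*Proof.* By homogeneity we may take $\delta=1$. For large $j$, choose $(\delta_j,a_j,b_j)\in T_j$ within $\tau_{j+1}$ of $(1,x_j,x_{j+1})$, with label $s_j$. Then $1/2\le\delta_j\le2$ and $\|b_j-a_{j+1}\|\le2\tau_{j+1}$. By (6) and (7),
$$\frac12\Big(\frac{\|s_j-s_{j+1}\|}{2}\Big)^{2L_{j+1}}\le\langle b_j,\Gamma_{j+1}(-s_{j+1})\rangle\le4\tau_{j+1}.$$
Hence $\|s_j-s_{j+1}\|\le3\cdot2^{-j}$. The sequence $(s_j)$ would converge to a point of $\bigcap_jP_j$, which is empty. □

**Lemma 4.3.** *Let $\pi=(\delta,x,x')\in T_j$ have label $s$, and let $s'\in P_{j+1}$. If $\delta=0$, assume $s=s'$. Let $u\in H_j$ satisfy $\|u\|\le2$ and $\langle u,\Gamma_j(-s)\rangle\le0$. Put*
$$u':=\Gamma_{j+1}(s)+L_{j+1}^{-1}\,D\Gamma_{j+1}(s)\big(s'-\langle s,s'\rangle s\big).$$
*Then $\|u'\|\le2$ and $\langle u',\Gamma_{j+1}(-s')\rangle\le0$. Moreover there are points $\pi(t)\in T_j$, $t>0$, depending in a Borel way on the data, such that*
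$$\|\pi(t)-\pi\|\le3t,\qquad t^{-1}(\pi(t)-\pi)\to(1,u,u')\quad(t\downarrow0).$$

*Proof.* Write $L:=L_{j+1}$, $\Gamma:=\Gamma_{j+1}$ and $\rho:=\langle s,s'\rangle\in[0,1]$. Set
$$\beta(t):=\frac{t}{(\delta+t)L},\qquad s(t):=\frac{s+\beta(t)s'}{\|s+\beta(t)s'\|}\in P_j,$$
$$\pi(t):=\big(\delta+t,\ x+tu,\ (\delta+t)\Gamma(s(t))\big).$$
Since $\|s+\beta(t)s'\|\ge1$, the point $s(t)$ is the projection of $s+\beta(t)s'$ on the unit ball. Thus $\|s(t)-s\|\le\beta(t)$. We have $\|x+tu\|\le2(\delta+t)$ and
$$\langle x+tu,\Gamma_j(-s(t))\rangle\le\tau_j\delta+2(\delta+t)L_j\beta(t)=\tau_j(\delta+t).$$
So $\pi(t)\in T_j$. Next,
$$\|(\delta+t)\Gamma(s(t))-\delta\Gamma(s)\|\le t+\delta L\beta(t)\le2t,$$
which gives $\|\pi(t)-\pi\|\le3t$.

The right derivative at $0$ of the third component of $\pi(t)$ is $u'$. For $\delta>0$ this follows from the chain rule, and for $\delta=0$ from the identity $s(t)=s=s'$. In particular $\|u'\|\le2$.

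Finally, put $k:=((1-\rho)/2)^L$. Differentiating the first identity in (6) in the direction $s'-\rho s$, we find
$$\langle u',\Gamma(-s')\rangle=k-(1+\rho)k=-\rho k\le0.\qquad\square$$

*Proof of Proposition 4.1.* Choose integers $K_j\ge2$ with $K_j^{-1/\nu}\le4^{-j}\tau_{j+1}$, and put $N_j:=K_j^{\,j}$. Divide $\Omega:=[0,1]$ into intervals $\Omega_{j,n}$, $1\le n\le N_j$, of equal length.

Let $X_\nu$ be the $\ell_\nu$-sum whose elements are $z=(\alpha,\delta,(x_j),(e_j),(c_{j,m}))$, where
$$\alpha,\delta,c_{j,m}\in\mathbb R,\qquad x_j\in L^\nu(\Omega;H_j),\qquad e_j\in L^\nu(\Omega;E_j)\qquad(j\ge1,\ 1\le m\le K_j).$$
Property (i) is clear. The linear map
$$M_j:X_\nu\to L^\nu(\Omega;E_j),\qquad M_jz:=(2^{-j}\delta,\,x_j,\,2x_{j+1})+e_j,$$
has norm at most 5. The family consists of the closed sets
$$A_{j,n}:=\{z:(M_jz)(\omega)\in T_j\text{ for a.e. }\omega\in\Omega_{j,n}\},$$
$$B_{j,m}:=\{z:\|e_j\|_{L^1}\le c_{j,m}\},\qquad C:=\{z:\delta\ge g(\alpha)\}.$$
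All of them contain $0$. Let $\bar z$ be the unit vector of the coordinate $\alpha$.

We first prove (iii). If $z\in S$, then
$$\|e_j\|_{L^1}\le\min_mc_{j,m}\le K_j^{-1/\nu}\|z\|\le4^{-j}\tau_{j+1}\|z\|.$$
Hence $\sum_j2^j\|e_j(\omega)\|/\tau_{j+1}$ is finite almost everywhere. Also, for almost every $\omega$ and all $j$,
$$\big(\delta,\,2^jx_j(\omega),\,2^{j+1}x_{j+1}(\omega)\big)+2^je_j(\omega)\in T_j.$$
Lemma 4.2 forces $\delta\le0$. As $z\in C$, we get $\alpha=0$. Thus $d(\alpha\bar z,S)\ge|\alpha|$ for every real $\alpha$. On the other hand, $\alpha\bar z$ belongs to all the sets $A_{j,n}$ and $B_{j,m}$, and its distance to $C$ is at most $g(\alpha)$.

To prove (ii), choose finitely many members of the family, a point in each, and a normal at that point. For every other member take the point $0$ and the normal $0$. Let $\zeta$ be the sum of the normals. We estimate the normals of each kind in turn.

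*The sets $B_{j,m}$.* These sets are convex. The normal has $c_{j,m}$-component $-\mu_{j,m}\le0$ and $e_j$-component $\mu_{j,m}w_{j,m}$, where $\|w_{j,m}\|_{L^\infty}\le1$. Its other components vanish, so its norm is at most $2\mu_{j,m}$. No other set involves $c_{j,m}$. Therefore
$$\|(\mu_{j,m})\|_{\nu'}\le\|\zeta\|.\tag{8}$$

*The sets $A_{j,n}$.* Let $z_{j,n}$ be the chosen point and $\xi_{j,n}$ the normal. Let $\eta_{j,n}\in L^{\nu'}(\Omega;E_j)$ be the $e_j$-component of $\xi_{j,n}$. The set $A_{j,n}$ is invariant under translation by any $h$ for which $M_jh$ vanishes on $\Omega_{j,n}$, so $\xi_{j,n}$ annihilates such $h$. Since $M_j$ acts as the identity on the coordinate $e_j$, it follows that $\eta_{j,n}$ vanishes outside $\Omega_{j,n}$ and
$$\langle\xi_{j,n},h\rangle=\int_{\Omega_{j,n}}\langle\eta_{j,n},M_jh\rangle\,d\omega\qquad(h\in X_\nu).\tag{9}$$
In particular $\|\xi_{j,n}\|\le5\|\eta_{j,n}\|$.

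The $e_j$-component of $\zeta$ is $\zeta_j=\sum_n\eta_{j,n}+\sum_m\mu_{j,m}w_{j,m}$. Restricting it to $\Omega_{j,n}$ and using (8), we get
$$\|\eta_{j,n}\|\le\|\mathbf 1_{\Omega_{j,n}}\zeta_j\|+K_jN_j^{-1/\nu'}\|\zeta\|.$$
The first terms on the right have $\ell_{\nu'}$-norm at most $\|\zeta\|$ over all $(j,n)$. Hence, for $q>\nu'$,
$$\big\|(\|\xi_{j,n}\|)\big\|_q\le5\Big(1+\sum_{j\ge1}K_j^{\,1-j(1/\nu'-1/q)}\Big)\|\zeta\|.\tag{10}$$
The series converges because $K_j\ge2$.

*The set $C$.* At the chosen point, the normal has components $\lambda(g'(\alpha),-1)$ in the coordinates $(\alpha,\delta)$, with $\lambda\ge0$. No other set involves $\alpha$, so $|\lambda g'(\alpha)|\le\|\zeta\|$. It remains to bound $\lambda$.

Choose $l$ such that $\xi_{j,n}=0$ for $j>l$. For $j\le l$, let $\pi_j:\Omega\to T_j$ be a Borel function equal almost everywhere on each $\Omega_{j,n}$ to $M_jz_{j,n}$. Fix a constant $s_{l+1}\in P_{l+1}$. For $j=l,\dots,1$, let $s_j(\omega)$ be the label of $\pi_j(\omega)$ if $\pi_j(\omega)\ne0$, and let $s_j(\omega):=s_{j+1}(\omega)$ otherwise. These are Borel functions.

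Start from $u_1:=0$ and apply Lemma 4.3 successively for $j=1,\dots,l$, with the data $\pi_j(\omega)$, $s_j(\omega)$, $s_{j+1}(\omega)$, $u_j(\omega)$. At each step put $u_{j+1}(\omega):=u'$. The conclusion of one step supplies the hypothesis on $u$ for the next. We obtain Borel functions $u_j$ with $\|u_j(\omega)\|\le2$, and curves $\pi_j(\omega,t)$ in $T_j$.

Adding $\mathbf 1_{\Omega_{j,n}}(\pi_j(\cdot,t)-\pi_j)$ to the $e_j$-coordinate of $z_{j,n}$ gives a point of $A_{j,n}$. The difference quotients converge in $L^\nu$ by dominated convergence. Since $\xi_{j,n}$ is a Fréchet normal,
$$\int_{\Omega_{j,n}}\langle\eta_{j,n},(1,u_j,u_{j+1})\rangle\,d\omega\le0.$$

Let $h\in X_\nu$ have coordinates $\delta=1$ and $x_j=2^{-j}u_j$ for $j\le l+1$, all the others being zero. Then $\|h\|\le3$ and $M_jh=2^{-j}(1,u_j,u_{j+1})$ for $j\le l$. By (9), $\langle\xi_{j,n},h\rangle\le0$ for all $j,n$. The normals to the sets $B_{j,m}$ vanish at $h$, and the normal to $C$ takes the value $-\lambda$. Therefore
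$$\lambda\le-\langle\zeta,h\rangle\le3\|\zeta\|.$$
The normal to $C$ thus has norm at most $4\|\zeta\|$. Together with (8) and (10), this proves (ii). □

*Proof of Theorem 2.3.* The positive assertions follow from Theorem 2.2.

For the negative ones, take $g(\alpha)=\alpha^2$ in Proposition 4.1. If $p<\nu$, then $q>\nu'$. So the family in $X_\nu$ is $q$-allied and fails $(LE_p)$ at $0$.

This failure passes to any space $Y$ admitting a bounded linear map $Q:Y\to X_\nu$ with a bounded linear right inverse $R$. Consider the family $(Q^{-1}(S_i))$. A Fréchet normal $y^*$ to $Q^{-1}(S_i)$ at $y$ vanishes on $\ker Q$. It therefore satisfies
$$y^*=Q^*R^*y^*,\qquad R^*y^*\in N(S_i,Qy).$$
Hence the new family is $q$-allied, the rate being multiplied by at most $\|Q\|\|R\|$. The distance from $\alpha R\bar z$ to its intersection is at least $|\alpha|/\|Q\|$. The $\ell_p$-norm of the distances from this point to its members is at most $\|R\|\alpha^2$.

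Every infinite dimensional Hilbert space contains a complemented copy of $X_2$. This proves (a).

For $1<\nu<\infty$, the closed span of the Rademacher functions is complemented in $L^\nu[0,1]$ and isomorphic to $\ell_2$ (see [1]). Applying this in one variable shows that $L^\nu([0,1];\ell_2)$ is isomorphic to a complemented subspace of $L^\nu([0,1]^2)$, a space isometric to $L^\nu[0,1]$. Thus $L^\nu[0,1]$ contains complemented copies of both $X_2$ and $X_\nu$. The assertion consequently fails there if $p<2$ or $p<\nu$, which proves (b). □
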